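# How Many Constraints Must Be Multiplied in Sum of Squares Ellipsoid Bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie and Demmel bound the solutions of a polynomial system by an ellipsoid, using sum of squares certificates that may contain products of the inequality constraints. Let $\kappa(d)$ be the least $k$ such that products of at most $k$ constraints give convergence for every system in $d$ variables with a nonempty compact solution set. We prove
$$\lfloor 3(d+1)/5\rfloor\le\kappa(d)\le\lfloor(3d+2)/4\rfloor,$$
and $\kappa(d)\ge 2(d+1)/3$ for infinitely many $d$. For each $d\ge2$ we construct a compact system on which fewer than $\kappa(d)$ factors certify no ellipsoid at all, at any degree and with any nonzero sum of squares denominator. Both bounds come from the analysis of a game about the Hamming weight of a binary vector.

**Key words:** Ellipsoid, Parity decision tree, Positivstellensatz, Quadratic module, Sum of squares (SOS), Valuation

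## 1. Introduction

We consider certified bounds for the real solutions of
$$
\begin{cases}\phi_i(x,\mu)=0,& i=1,\dots,s,\\ g_j(x,\mu)\ge0,& j=1,\dots,t,\end{cases}\tag{1.1}
$$
where $x\in\mathbb R^n$, $\mu\in\mathbb R^r$, and the $\phi_i,g_j$ are real polynomials. Write $Z\subset\mathbb R^{n+r}$ for the solution set and $\mathcal S$ for its projection onto $x$. We call the system *compact* if $Z$ is nonempty and compact.

Nie and Demmel [8] approximate the ellipsoid of least trace containing $\mathcal S$ by semidefinite programs. Their convergence theorem rests on Putinar's theorem [12], so it assumes that some bound on $Z$ can already be certified. A redundant ball constraint ensures this, but adding one requires knowing a bound in advance. Their alternative [8, Section 5.1] uses products of the $g_j$, as in Schmüdgen's theorem [14]. They report that products were costly and of little help in their experiments. We ask how many factors the products must have if compactness is the only assumption.

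The closest earlier work is by Jacobi and Prestel [7]; see also [11, Chapter 6]. They show that single constraints are not enough for the compact system
$$x_1\ge\tfrac12,\quad\dots,\quad x_d\ge\tfrac12,\qquad x_1\cdots x_d\le1\qquad(d\ge2).$$
They also show that the $2^{t-1}+1$ products with fewest factors always suffice. In particular $\lceil t/2\rceil$ factors suffice, so a system with $d+1$ inequalities, like theirs, needs at most about $d/2$. Canto Cabral [4] gives a procedure that decides, in two variables, whether single constraints suffice. The optimal convergence rates announced in [1] concern the two extremes: all products, or single constraints under Putinar's assumption. Recent applications of ellipsoid bounds are in [15].

We show that in $d=n+r$ variables the number of factors required is at least $\lfloor3(d+1)/5\rfloor$, and at least $2(d+1)/3$ for infinitely many $d$. In the other direction, $\lfloor(3d+2)/4\rfloor$ factors suffice for any number of inequalities. Our bounds meet for $d\le5$, $d=7$ and $d=11$. We do not determine the exact growth rate.

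The number $\kappa(d)$ governs the size of the semidefinite programs. For fixed $d\ge2$, the smallest family of products that works for all compact systems with $t$ inequalities has $\Theta(t^{\kappa(d)})$ members (Section 5.1).

We use the following notation. For $I\subset\{1,\dots,t\}$, put $g^I=\prod_{j\in I}g_j$. The *weight* $|a|$ of $a\in\mathbb F_2^t$ is its number of nonzero coordinates. A *flat* is a nonempty affine subspace $C\subset\mathbb F_2^t$, and $\vec C$ is its direction space. A *half* of $C$ is a flat of codimension one in $C$.

Section 2 states the main theorem. Section 3 analyzes a game on $\mathbb F_2^t$ and contains the main new arguments. Sections 4 and 5 show that this game determines $\kappa(d)$. Section 6 gives two examples.

## 2. Ellipsoid Bounds with Products of Constraints

Let $p^*$ be the infimum of $\operatorname{trace}(P)$ over $P\succ0$ and $z\in\mathbb R^n$ such that $(x-z)^TP^{-1}(x-z)<1$ on $\mathcal S$. A *certificate with $k$ factors* for $(P,z)$ is an identity
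$$
\gamma\cdot\bigl(1-(x-z)^TP^{-1}(x-z)\bigr)=\sum_{i=1}^s\lambda_i\phi_i+\sum_{|I|\le k}\sigma_Ig^I\tag{2.1}
$$
in $\mathbb R[x,\mu]$, where the $\sigma_I$ and $\gamma\neq0$ are SOS.

Let $p_{k,N}$ be the infimum of $\operatorname{trace}(P)$ over such certificates with $\gamma=1$ and with all $\lambda_i,\sigma_I$ of degree at most $N$. It is computed by semidefinite programming [8, Section 5], and $p_{k,N}\ge p^*$.

**DEFINITION 2.1.** $\kappa(d)$ is the least $k\ge1$ such that $\lim_{N\to\infty}p_{k,N}=p^*$ for every compact system (1.1) with $n+r=d$ and $n\ge1$. The number and degrees of the constraints are unrestricted.

**THEOREM 2.2.** *For all $d\ge1$ and $j\ge0$,*
$$
\Bigl\lfloor\frac{3(d+1)}5\Bigr\rfloor\le\kappa(d)\le\Bigl\lfloor\frac{3d+2}4\Bigr\rfloor,\qquad \kappa(3\cdot2^j-1)\ge2^{j+1}.
$$
*Moreover:*

1. *Let $d=n+r\ge2$ with $n\ge1$. There is a compact system of inequalities in $d$ variables, whose solution set has nonempty interior, for which no ellipsoid has a certificate with fewer than $\kappa(d)$ factors. This holds for all degrees and all nonzero SOS $\gamma$.*
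2. *If $k\ge\kappa(d)$, then $p_{k,N}\to p^*$ for every compact system whose equations define a real algebraic set of dimension at most $d$.*

**REMARK.** If the equations have finitely many real solutions $x$ for each $\mu\in\mathbb R^r$, and $r\ge1$, then part 2 applies with $d=r$. In that case the number of parameters alone bounds the number of factors.

## 3. Parity Questions about Hamming Weight

Fix an integer threshold $K\ge1$. A vector is *heavy* if its weight is at least $K$, and *light* otherwise. A flat is heavy if all its vectors are heavy.

**DEFINITION 3.1.** A flat is *deficient* if it has a heavy half. It is *$q$-reducible* if it is deficient, or if $q\ge1$ and it is the disjoint union of two $(q-1)$-reducible halves.

Equivalently, a questioner asks for the values of linear functions of an unknown vector, and an adversary answers. The questioner wins when the flat of vectors consistent with the answers is deficient. Reducibility means that $q$ questions suffice to win. It persists if $q$ is increased or $K$ is decreased.

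### 3.1. A STRATEGY FOR THE QUESTIONER

The strategy repeatedly compares groups of equal size, as in the majority algorithm of Saks and Werman [13]; see [5] for majority with parity questions. The additional step here is to reuse blocks that are known to have even parity.

**THEOREM 3.2.** *Let $B\ge1$ be a power of two with $2B\le K<4B$. For sufficiently large $t$, the space $\mathbb F_2^t$ is $q$-reducible with*
$$q=\min(2K-B,\;K+2B)-2.$$

*Proof.* A *block* is a set of coordinates, and its *parity* is the sum of those coordinates. We first describe a procedure that depends on a power of two $A$. It maintains disjoint blocks of three kinds:

- $\alpha$ blocks known to be odd;
- $\beta$ blocks known to be even;
- $m$ blocks grouped into $b$ *bundles*, where the blocks of a bundle are known to have equal parity.

These conditions define the current flat. The size of a bundle is its number of blocks, and $v$ denotes the largest size. Start with no blocks, and repeatedly make the first applicable move:

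1. If two bundles have equal size, ask whether their parities agree. If they do, unite them. Otherwise ask which one is odd, and declare its blocks odd and those of the other bundle even.
2. If $\beta>0$, cut an even block into two equal parts. They form a bundle of size two, and no question is needed.
3. Take a fresh block of unused coordinates as a bundle of size one.

Stop as soon as there is a bundle and either $\alpha+v\ge K$ or $v=2A$. In the first case the flat is deficient, because the half on which a largest bundle is odd is heavy.

Induction on the moves gives two facts. First, if a bundle of size one is present, then $\beta=0$. Second, the bundle sizes are powers of two, and are distinct except that the two smallest may coincide. Hence $m\le2v$.

The quantity $m+2\beta$ is unchanged by moves 1 and 2, so it counts the fresh blocks taken. Just after move 3 we have $\beta=0$ and $v\le A$. Therefore, at all times,
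$$m+2\beta\le2A.\tag{3.1}$$

The number of questions asked is $\alpha+\beta+m-b$. Before any move 1 we have $b\ge2$ and $\alpha+v\le K-1$, so this number is
$$\alpha+\frac{m+2\beta}2+\frac m2-b\le\alpha+A+v-b\le K+A-3.$$
If it is less than $K+A-3$, then at most $K+A-2$ questions have been asked after the move.

If it equals $K+A-3$, then $b=2$, both bundles have size $v$, and $\alpha+v=K-1$. In this case we stop after the first question of the move, because the flat is then deficient. Indeed, agreement gives a bundle of size $2v$ with $\alpha+2v\ge K$. Disagreement forces weight at least $K-1$ on the blocks, so setting an unused coordinate to one defines a heavy half.

At most three moves occur between successive comparisons. Thus the procedure terminates, and all cuts are possible if the size of a fresh block is a large power of two. It asks at most $K+A-2$ questions, and ends with a deficient flat or a bundle of size $2A$.

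Take $A=2B$. A bundle of size $4B>K$ makes the flat deficient, so $K+2B-2$ questions suffice.

For the other bound, put $M=K-2B<2B$. Take $M$ disjoint pairs of blocks and ask, for each pair, whether the two parities agree. If they disagree, set the pair aside; it contributes at least one to the weight. If they agree, call the second block the *shadow* of the first.

Now run the procedure with $A=B$, taking the blocks with shadows as the first fresh blocks. The shadows and the pairs set aside are not used. The total number of questions is at most
$$M+K+B-2=2K-B-2.$$

Suppose the procedure ends with a bundle of size $2B$. By (3.1) it is the only bundle, and $2B$ fresh blocks have been taken, including all those with shadows. Each block with a shadow is therefore odd, or belongs to the final bundle, or was at some time declared even. The last case applies to at most $\alpha$ blocks, since blocks are declared odd and even in equal numbers.

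On the half where the final bundle is odd, the shadows and the pairs set aside thus contribute at least $M-\alpha$ to the weight. The total weight is at least $2B+\alpha+(M-\alpha)=K$, so the flat is deficient. □

### 3.2. A BOUND FOR ALL STRATEGIES

For a flat $V$, let $u(V)$ count the coordinates that are not identically zero on $V$, and let $\operatorname{var}(V)$ count those that are nonconstant. Put $\delta(V)=u(V)-K$. As in Plotkin's bound [9], counting by coordinates gives
$$\text{average weight on }V=u(V)-\tfrac12\operatorname{var}(V).\tag{3.2}$$
A heavy point of $V$ vanishes in at most $\delta(V)$ of these $u(V)$ coordinates. Hence
$$|a+a'|\le2\delta(V)\quad\text{for heavy }a,a'\in V.\tag{3.3}$$
For a nonconstant affine function $f:V\to\mathbb F_2$, let $X_V(f)$ be the set of coordinates that coincide on $V$ with $f$ or with $f+1$.

**THEOREM 3.3.** *If $\mathbb F_2^t$ is $q$-reducible, then $4K<3(q+2)$.*

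*Proof.* Every half of $\mathbb F_2^t$ contains a vector of weight at most one. So if $\mathbb F_2^t$ is deficient, then $K=1$ and we are done. Assume it is not, and fix a winning strategy with at most $q$ questions.

*Choosing a play.* Put $C_0=\mathbb F_2^t$. Suppose $C_{i-1}$ is not deficient, so that the strategy splits it into two halves. Choose $y_{i-1}\in C_{i-1}$ of least weight, and put
$$\ell_{i-1}=K-|y_{i-1}|>0.$$
Name the two halves $C_i$ and $D_i$ as follows.

- If the half containing $y_{i-1}$ is not deficient, it is $C_i$. Call step $i$ *free*.
- Otherwise that half is $D_i$. Choose a heavy half $H_i$ of $D_i$, and call step $i$ *forced*.

Continue until $C_h$ is deficient. Then $h\le q$ and step $h$ is forced. At a forced step $y_{i-1}\in D_i\setminus H_i$, so
$$|e|\ge\ell_{i-1}\quad\text{for all }e\in\vec D_i\setminus\vec H_i,\tag{3.4}$$
because $y_{i-1}+e$ is heavy.

Let $H$ be a heavy half of $C_h$. It has the same dimension as $H_h$. Their directions differ, since otherwise $H\cup H_h$ would be a heavy half of $C_{h-1}$. Thus there is a first forced step $p$ with $\vec H\not\subset\vec H_p$. Put
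$$L=\vec H\cap\vec H_p.$$
As $\vec H\subset\vec C_p=\vec D_p$, the space $L$ has codimension $h+2\le q+2$ in $\mathbb F_2^t$. By the choice of $p$, the flat $H$ and all the flats $C_i,D_i,H_i$ with $i\le p$ are unions of cosets of $L$.

A *section* of $C_i$ is a flat $V\subset C_i$ that meets each coset of $L$ in $C_i$ exactly once. Any translate of a section within $C_i$ is again a section.

*Claim.* For $0\le i<p$, every section $V$ of $C_i$ has the following properties.

(a) $\ell_i<3\delta(V)$.

(b) Every nonconstant affine function $f$ on $V$ either takes both values on the heavy points of $V$, or satisfies $|X_V(f)|<2\delta(V)$.

We use descending induction on $i$.

*The case $i=p-1$.* Choose distinct $a,a'\in V\cap H$. Then $a+a'\in\vec D_p\setminus\vec H_p$. By (3.3) and (3.4), $0<\ell_{p-1}\le2\delta(V)$, which gives (a).

The flat $V\cap H_p$ has codimension two in $V$. Adding the direction $a+a'$ to it gives $V\cap D_p$, and adding the point $a$ then gives $V$. So the heavy points affinely span $V$, which gives (b).

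*Passing from $i$ to $i-1$.* Let $V$ be a section of $C_{i-1}$. Put
$$V'=V\cap C_i,\quad V''=V\cap D_i,\quad \delta=\delta(V),\quad\delta'=\delta(V'),\quad\ell=\ell_{i-1}.$$
Then $V'$ is a section of $C_i$, and $\delta'\le\delta$.

If $f$ is nonconstant on $V'$, then $X_V(f)\subset X_{V'}(f|_{V'})$, and (b) follows by induction. It remains to prove (a), and to prove (b) for the function $f_0$ that is $0$ on $V'$ and $1$ on $V''$.

*Suppose step $i$ is free.* Then $\ell_i=\ell$, so $\delta'>\ell/3$ and (a) holds. Translate $V'$ to a section $\widetilde V$ of $C_i$ through $y_{i-1}$. We have $u(\widetilde V)\le|y_{i-1}|+\operatorname{var}(V')$, so (a) for $\widetilde V$ gives
$$\operatorname{var}(V'')=\operatorname{var}(V')>4\ell/3.$$
Every point of $V''$ has weight at least $K-\ell$. By (3.2), $u(V'')>K-\ell/3$.

Each coordinate in $X_V(f_0)$ vanishes identically on $V'$ or on $V''$, but not on $V$. Therefore
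$$|X_V(f_0)|\le\bigl(u(V)-u(V')\bigr)+\bigl(u(V)-u(V'')\bigr)<(\delta-\ell/3)+(\delta+\ell/3)=2\delta.$$

*Suppose step $i$ is forced.* The function $f_0$ takes different values on the heavy flats $V\cap H$ and $W=V\cap H_i$, so (b) holds.

To prove (a), choose an affine function $f$ on $V'$ whose linear part has kernel $\vec W$. This is possible because $W$ is a half of $V''$, and $V''$ is parallel to $V'$. By (3.4), all vectors in $\vec{V'}\setminus\vec W$ have weight at least $\ell$.

If $f$ takes both values on heavy points of $V'$, then (3.3) gives $0<\ell\le2\delta'$, and (a) follows. Otherwise $|X_{V'}(f)|<2\delta'$ by induction. Averaging the weight over $\vec{V'}\setminus\vec W$ gives
$$\ell\le|X_{V'}(f)|+\tfrac12\operatorname{var}(W).$$
Since $W$ is heavy, (3.2) gives $\frac12\operatorname{var}(W)\le u(W)-K\le\delta$. Hence $\ell<3\delta$. This proves the claim.

Finally, choose a coordinate subspace $V$ complementary to $L$. It is a section of $C_0$ with $u(V)\le q+2$. Since $\ell_0=K$, part (a) yields $K<3(q+2-K)$. □

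## 4. Some Results from Real Algebra

The *quadratic module* generated by polynomials $h_1,\dots,h_m$ consists of all $\sigma_0+\sum\sigma_jh_j$ with SOS $\sigma_j$. It is *archimedean* if it contains $R-\|X\|^2$ for some real $R$, where $X$ is the vector of all variables. In that case it contains every polynomial that is positive on $\{h_1\ge0,\dots,h_m\ge0\}$ [12].

A diagonal form $\langle a_1,\dots,a_m\rangle$ with nonzero entries in a real field is *strongly anisotropic* if $\sum_{j,l}a_j\xi_{jl}^2=0$ implies that all $\xi_{jl}=0$. We count the empty form as strongly anisotropic. A valuation is *real* if its residue field is real.

**THEOREM 4.1** (Bröcker [3], Prestel [10]). *Suppose a form over a real field is strongly anisotropic and is indefinite at every ordering. Then it remains strongly anisotropic over the henselization at some nontrivial real valuation.*

**THEOREM 4.2** (Jacobi and Prestel [7]; see [11, Chapter 6]). *Suppose $\{h_1\ge0,\dots,h_m\ge0\}$ is compact, but the quadratic module generated by the $h_j$ is not archimedean. Then there are a prime ideal $\mathfrak p\subset\mathbb R[X]$ and a real valuation on the fraction field of $\mathbb R[X]/\mathfrak p$ with the following properties. Some coordinate has negative value, and the form whose entries are $1$ and the nonzero images of the $h_j$ is strongly anisotropic over the henselization.*

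We also use two standard facts [6] about a real valuation $\omega$ on a field $E\supset\mathbb R$, with value group $\Gamma$ and residue field $\bar E$.

- The valuation is trivial on $\mathbb R$, and Abhyankar's inequality gives $\operatorname{trdeg}_{\mathbb R}\bar E+\dim_{\mathbb Q}(\Gamma\otimes\mathbb Q)\le\operatorname{trdeg}_{\mathbb R}E$.
- By the Baer–Krull theorem, every ordering of $\bar E$ lifts to an ordering of $E$ in which each unit has the sign of its residue. Multiplying its sign function by $\chi\circ\omega$, for any character $\chi:\Gamma/2\Gamma\to\{\pm1\}$, gives another ordering.

The next lemma is the usual induction on residue forms, with a count of the questions used.

**LEMMA 4.3.** *Let $E\supset\mathbb R$ be a real field of transcendence degree at most $d$, where $d\ge1$. Let $C$ be a flat, and let $g:C\to E^\times$ be affine modulo squares. Suppose that $g$ takes both signs at every ordering of $E$, and that the form*
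$$\langle g(a):a\in C\text{ light}\rangle$$
*is strongly anisotropic. Then $C$ is $(d-1)$-reducible.*

*Proof.* We use induction on $d$, and may assume that $C$ is not deficient. At any ordering, the sign of $g$ divides $C$ into two halves, and both contain light vectors. So the form is indefinite at every ordering. Take a valuation $\omega$ as in Theorem 4.1.

The affine map $a\mapsto\omega(g(a))+2\Gamma$ divides $C$ into $2^j$ parallel fibres. Put $d'=\operatorname{trdeg}_{\mathbb R}\bar E$. Since $\Gamma\ne0$ and $j\le\dim_{\mathbb F_2}\Gamma/2\Gamma\le\dim_{\mathbb Q}(\Gamma\otimes\mathbb Q)$, we have
$$d'+\max(j,1)\le d.$$

On a fibre $C'$, fix a point $a_0$ and write each $g(a)/g(a_0)$ as a unit times a square. The residues of these units define a map $\bar g:C'\to\bar E^\times$ that is affine modulo squares. By Hensel's lemma, the form $\langle\bar g(a):a\in C'\text{ light}\rangle$ is strongly anisotropic.

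The map $\bar g$ takes both signs at every ordering of $\bar E$. Otherwise, in a lifted ordering, the sign of $g$ would be constant on $C'$, and hence on each parallel fibre. Up to a constant, that sign would be a character of $\omega(g(a))$. Twisting the ordering by this character would make the sign of $g$ constant on $C$, contrary to the hypothesis.

If $d'\ge1$, each fibre is $(d'-1)$-reducible by induction. We can identify the fibre with $j$ questions, so $j+d'-1\le d-1$ questions suffice.

If $d'=0$, then $\bar E=\mathbb R$ and each residue form is definite or empty. Fix one lifted ordering of $E$. On each fibre the sign of $g$ is nonconstant, but it is constant on the light vectors. Thus each fibre has a heavy half, and these halves are all parallel. Since $C$ is not deficient, $j\ge1$. After $j-1\le d-1$ questions we are left with two fibres. Their heavy halves together form a heavy half of the remaining flat. □

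**THEOREM 4.4.** *Let $d,k\ge1$, and suppose that no $\mathbb F_2^t$ is $(d-1)$-reducible for the threshold $K=k+1$. Then $p_{k,N}\to p^*$ for every compact system whose equations define a real algebraic set of dimension at most $d$.*

*Proof.* Consider the quadratic module generated by the $\pm\phi_i$ and the $g^I$ with $|I|\le k$. Its generators define $Z$. Suppose it is not archimedean, and let $\mathfrak p$ and the henselization $E$ be given by Theorem 4.2.

Each $\phi_i$ lies in $\mathfrak p$, since otherwise the form would contain $\langle\phi_i,-\phi_i\rangle$. The ideal $\mathfrak p$ is real, so the real Nullstellensatz [2] gives $\operatorname{trdeg}_{\mathbb R}E\le d$.

Let $J=\{j:g_j\notin\mathfrak p\}$. For $a\in\mathbb F_2^J$, let $g(a)\in E^\times$ be the product of those $g_j$ with $a_j=1$.

The valuation ring of a henselian field is convex in every ordering. Hence, at every ordering of $E$, some coordinate of the image of $(x,\mu)$ exceeds every real number in absolute value. Since $Z$ is bounded, Tarski's transfer principle shows that this point violates (1.1). Thus some $g_j$ is negative, whereas $g(0)=1$. Lemma 4.3 now makes $\mathbb F_2^J$ $(d-1)$-reducible, a contradiction.

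The module is therefore archimedean. By Putinar's theorem, every open ellipsoid containing $\mathcal S$ has a certificate with $k$ factors and $\gamma=1$. □

## 5. Constructing the Hard Systems

We now turn a strategy with $q$ questions into a system in $q+1$ variables.

**THEOREM 5.1.** *Suppose $\mathbb F_2^t$ is $q$-reducible for the threshold $K$, with $q\ge1$. Let $n+r=q+1$ and $n\ge1$. There is a compact system of $t+2$ inequalities in $(x,\mu)$, whose solution set has nonempty interior, such that (2.1) is impossible for $k<K$.*

*Proof.* Write the variables as $x_1$ and $y=(y_1,\dots,y_q)$.

*The tree.* Represent the strategy by a tree. Each node $\nu$ carries a flat $C_\nu$. Each internal node also carries a vector $w_\nu\in\mathbb F_2^t$, and its children are the nonempty level sets of $a\mapsto w_\nu\cdot a$ on $C_\nu$. By allowing $w_\nu=0$, we may assume that all leaves have depth $q$.

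Each leaf $\tau$ is deficient. Hence there is $f_\tau\in\mathbb F_2^t$ such that $f_\tau\cdot a$ is nonconstant on $C_\tau$ but constant on its light vectors.

Assign distinct integers $c_\nu$ to the nodes other than the root $\nu_0$. If the path to $\tau$ is $\nu_0,\nu_1,\dots,\nu_q=\tau$, put
$$y^\tau=(c_{\nu_1},\dots,c_{\nu_q}).$$
The closed balls $\Omega_\tau$ of radius $1/3$ about these points are disjoint. Let $\Omega$ be their union.

*The system.* Write $i(\nu)$ for the depth of $\nu$, and read elements of $\mathbb F_2$ in exponents as $0$ or $1$. Define
$$
\Pi(y)=\prod_{0<i(\nu)<q}(y_{i(\nu)}-c_\nu),\qquad
G_j(y)=e_j(y_q)\prod_{0<i(\nu)<q}(y_{i(\nu)}-c_\nu)^{w_{\nu,j}}.
$$
Here $e_j$ is a univariate polynomial with all roots in $\mathbb Z+\frac12$. Its signs at the integers $c_\tau$ can be prescribed freely. Choose them so that, for every leaf $\tau$ with path $\nu_0,\dots,\nu_q$,
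$$
G_j=(-1)^{f_{\tau,j}}\,U_{\tau,j}\prod_{i=1}^{q-1}(y_i-c_{\nu_i})^{w_{\nu_i,j}},\tag{5.1}
$$
where the polynomial $U_{\tau,j}$ is positive on $\Omega_\tau$. The system is
$$
\begin{aligned}
g_j&=1+x_1^{\,2+w_{\nu_0,j}}G_j(y)\ge0,\qquad j=1,\dots,t,\\
g_{t+1}&=2-x_1^2+x_1^4\,\Pi(y)^2\ge0,\\
g_{t+2}&=-\prod_\tau\bigl(\|y-y^\tau\|^2-\tfrac19\bigr)\ge0.
\end{aligned}\tag{5.2}
$$

*Compactness.* All inequalities are strict at $(0,y^\tau)$, so the solution set has nonempty interior. The last inequality says that $y\in\Omega$.

Consider a solution with $y\in\Omega_\tau$ and $|x_1|\ge2$. From $g_{t+1}\ge0$ we get $|\Pi(y)|\ge1/(2|x_1|)$. By (5.1), the sign of $g_j-1$ is $(-1)^{\xi_j}$ for $j\le t$, where
$$\xi\in f_\tau+\operatorname{span}(w_{\nu_0},\dots,w_{\nu_{q-1}}).$$
The functions $w_{\nu_i}\cdot a$ are constant on $C_\tau$ and $f_\tau\cdot a$ is not. Thus $\xi\ne0$.

There is a constant $\varepsilon>0$ with $|G_j|\ge\varepsilon|\Pi|$ on $\Omega$ for all $j$. For an index with $\xi_j=1$ we obtain
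$$0\le g_j\le1-\varepsilon|x_1|/2.$$
Hence $x_1$ is bounded.

*Initial coefficients.* Fix a path to a leaf $\tau$. Given a nonzero polynomial, take its leading coefficient in $x_1$. Then take the lowest nonzero coefficient in powers of $y_1-c_{\nu_1}$, then of $y_2-c_{\nu_2}$, and so on. This produces $q+1$ exponents and a nonzero real number. Under multiplication the exponents add and the numbers multiply.

For a nonzero square, for $g_{t+1}$, for $g_{t+2}$, and for
$$Q=(x-z)^TP^{-1}(x-z)-1,$$
all exponents are even and the number is positive. For $g_j$ with $j\le t$, formula (5.1) shows that the first $q$ exponents are $w_{\nu_0,j},\dots,w_{\nu_{q-1},j}$ modulo two, and the sign of the number is $(-1)^{f_{\tau,j}}$.

*No certificate exists.* Suppose
$$\gamma Q+\sum_{|I|<K}\sigma_Ig^I=0.$$
Expand $\gamma$ and the $\sigma_I$ into nonzero squares. This gives a nonempty collection of nonzero terms with sum zero. Label a term from $\gamma Q$ by $0\in\mathbb F_2^t$, and a term from $\sigma_Ig^I$ by the indicator vector of $I\cap\{1,\dots,t\}$. All labels are light.

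Keep the terms of largest degree in $x_1$ and replace them by their leading coefficients. These still sum to zero. Their labels $a$ all have the same value of $w_{\nu_0}\cdot a$, so they lie in the flat of one child $\nu_1$.

Among the remaining terms, keep those of lowest order at $y_1=c_{\nu_1}$ and take their lowest coefficients. If $q>1$, their labels lie in the flat of one child $\nu_2$ of $\nu_1$. Continue in this way through $y_q$.

We end with a leaf $\tau$ and a nonempty collection of nonzero real numbers with sum zero. A number with label $a$ has sign $(-1)^{f_\tau\cdot a}$. But all labels are light vectors of $C_\tau$, so these signs are equal. This is a contradiction. □

*Proof of Theorem 2.2.* Let $K_d$ be the largest threshold for which some $\mathbb F_2^t$ is $(d-1)$-reducible. The threshold $1$ always qualifies, and Theorem 3.3 gives $4K_d\le3d+2$.

Theorem 4.4 gives convergence for $k\ge K_d$. For $d\ge2$, Theorem 5.1 gives a system with no certificate for $k<K_d$. For $d=1$ we have $K_1=1$. Thus $\kappa(d)=K_d$, and the upper bound and parts 1 and 2 follow.

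In Theorem 3.2,
$$q+2\le\tfrac23(2K-B)+\tfrac13(K+2B)=\tfrac53K.$$
Hence $K_d\ge\lfloor3(d+1)/5\rfloor$. Taking $B=2^j$ and $K=2B$ gives $q+1=3\cdot2^j-1$, which proves the remaining bound. □

### 5.1. OTHER FAMILIES OF PRODUCTS

One might try to save multipliers by using a sparse family of longer products. For a family chosen before the system is known, this saves at most a factor depending on $d$.

**COROLLARY 5.2.** *Fix $d\ge2$. There are $t_0$ and $c>0$ with the following property. Let $t\ge t_0$, and let $\mathcal F$ be a family of subsets of $\{1,\dots,t\}$. Suppose that every compact system in $d$ variables with $t$ inequalities, zero polynomials allowed, has a certificate for some ellipsoid using only the products $g^I$ with $I\in\mathcal F$. Then $|\mathcal F|\ge c\,t^{\kappa(d)}$.*

*Proof.* Put $K=\kappa(d)$, and let $t_0$ be the number of inequalities in the system of Theorem 2.2(1). Place these inequalities on any $t_0$-element set $J$ of indices, and put $g_j=0$ for $j\notin J$. A certificate must use some $I\subset J$ with $|I|\ge K$.

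Each such $I$ lies in at most $\binom{t-K}{t_0-K}$ sets $J$. Therefore
$$|\mathcal F|\ge\binom t{t_0}\Big/\binom{t-K}{t_0-K}=\binom tK\Big/\binom{t_0}K.\qquad\square$$

The family of all $I$ with $|I|\le\kappa(d)$ attains this order of growth.

## 6. Examples

**EXAMPLE 1.** Take $K=2$ and $t=3$, and ask for $a_1+a_2$. If the answer is $0$, the half $a_1=1$ is heavy. If it is $1$, the half $a_3=1$ is heavy. A simplified form of (5.2) is
$$1+x^3\mu\ge0,\qquad1+x^3\ge0,\qquad1-x^2\mu\ge0,\qquad\tfrac14-(\mu^2-1)^2\ge0.$$
The last inequality confines $\mu$ to two intervals. Near $\mu=-1$ the first two inequalities bound $x$, and near $\mu=1$ the third does.

No certificate with one factor exists. After all terms are moved to one side, their leading coefficients in $x$ would have to cancel. If the top degree is odd, those coefficients are all nonnegative near $\mu=1$. If it is even, they are all nonnegative near $\mu=-1$.

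**EXAMPLE 2.** Take $K=4$ and $B=2$, so that Theorem 3.2 uses four questions. Suppose the first two answers produce two bundles of size two. The third question compares them. If they agree, there is a bundle of size four. Otherwise a fourth question leaves two odd and two even blocks. Cutting an even block then gives a half with weight at least four, at no further cost.

Thus some compact system in five variables needs products of four constraints. By the theorem of Jacobi and Prestel quoted in Section 1, no system with six inequalities needs more than three.

Theorems 3.2 and 3.3 give the following bounds on $\kappa(d)$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Lower bound | 1 | 2 | 2 | 3 | 4 | 4 | 5 | 5 | 6 | 7 | 8 |
| Upper bound | 1 | 2 | 2 | 3 | 4 | 5 | 5 | 6 | 7 | 8 | 8 |

In general, $2/3\le\limsup_{d\to\infty}\kappa(d)/d\le3/4$. We do not know whether $\kappa(d)/d$ converges.

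## References

1. Blomenhofer, A.T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F. and Vera, J. (2026), Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.
2. Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer.
3. Bröcker, L. (1974), Zur Theorie der quadratischen Formen über formal reellen Körpern, *Mathematische Annalen* 210, 233–256.
4. Canto Cabral, M.E. (2005), *Archimedean Quadratic Modules: A Decision Procedure in Dimension Two*, Dissertation, Universität Konstanz.
5. Chistopolskaya, A. and Podolskii, V.V. (2018), Parity decision tree complexity is greater than granularity, arXiv preprint.
6. Engler, A.J. and Prestel, A. (2005), *Valued Fields*, Springer.
7. Jacobi, T. and Prestel, A. (2001), Distinguished representations of strictly positive polynomials, *Journal für die reine und angewandte Mathematik* 532, 223–235.
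8. Nie, J. and Demmel, J.W. (2005), Minimum ellipsoid bounds for solutions of polynomial systems via sum of squares, *Journal of Global Optimization* 33, 511–525.
9. Plotkin, M. (1960), Binary codes with specified minimum distance, *IRE Transactions on Information Theory* 6, 445–450.
10. Prestel, A. (1984), *Lectures on Formally Real Fields*, Lecture Notes in Mathematics 1093, Springer.
11. Prestel, A. and Delzell, C.N. (2001), *Positive Polynomials*, Springer.
12. Putinar, M. (1993), Positive polynomials on compact semi-algebraic sets, *Indiana University Mathematics Journal* 42, 969–984.
13. Saks, M.E. and Werman, M. (1991), On computing majority by comparisons, *Combinatorica* 11, 383–387.
14. Schmüdgen, K. (1991), The K-moment problem for compact semi-algebraic sets, *Mathematische Annalen* 289, 203–206.
15. Tang, Y., Lasserre, J.-B. and Yang, H. (2023), Uncertainty quantification of set-membership estimation in control and perception: Revisiting the minimum enclosing ellipsoid, arXiv:2311.15962.
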